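# A 2-approximation algorithm for undirected 2-(T,s)-Connectivity Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract** In the $k$-$(T,s)$-Connectivity Augmentation problem we are given a graph in which every terminal $t\in T$ has $k$ internally disjoint paths to a root $s$, and a set of additional edges with non-negative costs. The task is to add edges of minimum total cost so that every terminal has $k+1$ such paths. A basic difficulty is that one terminal may lie in a minimum separator of another. For undirected graphs and $k=2$, Nutov showed that the "mesh graph" of these conflicts is a forest, and derived ratio $4\frac23$. Without conflicts, ratio 2 is known.

We ask whether the conflicts need to be paid for at all, and show that for $k=2$ they do not: undirected 2-$(T,s)$-Connectivity Augmentation admits ratio 2. This gives ratio 4 for undirected rooted node-connectivity requirements in $\{0,1,2,3\}$, and $3\frac13$ for requirements in $\{0,3\}$. We also show that the variant in which all additional edges are incident to $s$, known to be polynomial for $k=2$, is APX-hard for $k=3$.

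**Keywords** rooted node-connectivity · augmentation · approximation algorithm · biset family

## 1 Introduction

### 1.1 Problems and results

All graphs are undirected and may have parallel edges, and all costs are non-negative. We write $\kappa_G(u,v)$ for the largest number of internally disjoint $uv$-paths in $G$. A graph is **$k$-$(T,s)$-connected** if every $t\in T$ has $\kappa_G(t,s)\ge k$.

> **$k$-$(T,s)$-Connectivity Augmentation**
> *Input:* A $k$-$(T,s)$-connected graph $G=(V,E)$, and a set $\hat E$ of edges on $V$, called **links**, with costs $c$.
> *Output:* A cheapest $J\subseteq\hat E$ for which $G\cup J$ is $(k+1)$-$(T,s)$-connected.

Ratio 2 is known in three situations:

- when $k\le1$ [7];
- when all links have both ends in $T\cup\{s\}$, by bidirecting the links and applying [8];
- when no terminal lies in a minimum separator between $s$ and another terminal, since the family of cuts is then uncrossable [7,13].

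For $k=2$ without such restrictions, ratio 12 was given in [13], and the best ratio known to us is $4\frac23$, due to Nutov [14]. He records the conflicts between terminals and separators in a *mesh graph* and proves that it is a forest. He then pays $4/3$ for each of its two color classes, using [9], and pays 2 for the uncrossable family that remains. Thus $8/3$ out of $14/3$ is spent on removing conflicts.

Is any such payment necessary? Our main result says that it is not.

**Theorem 1** *Undirected* 2-$(T,s)$-Connectivity Augmentation *admits a deterministic polynomial time algorithm with ratio* 2.

The ratio is with respect to the optimal integral solution. We do not bound the integrality gap of the standard LP-relaxation.

In Rooted Survivable Network we seek a cheapest subgraph $H$ of a given graph such that $\kappa_H(t,s)\ge r_t$ for all $t\ne s$.

**Corollary 1** *Undirected* Rooted Survivable Network *admits ratio* 4 *if all $r_t\in\{0,1,2,3\}$, and ratio $3\frac13$ if all $r_t\in\{0,3\}$.*

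| problem | previous | this paper |
|---|---|---|
| 2-$(T,s)$-Connectivity Augmentation | $4\frac23$ [14] | $2$ |
| rooted, $r_t\in\{0,1,2,3\}$ | $6\frac23$ | $4$ |
| rooted, $r_t\in\{0,3\}$ | $6$ | $3\frac13$ |

**Table 1** Ratios for undirected graphs. The previous ratios in the last two rows come from using [14] in the proof of Corollary 1.

The forest property is also used in [14] to solve exactly the case in which $k=2$ and all links are incident to $s$. Unless P=NP, this does not extend to $k=3$.

**Theorem 2** *Undirected* 3-$(T,s)$-Connectivity Augmentation *is APX-hard, even if all links are incident to $s$ and have cost* 1.

The proof of Theorem 1 has two parts. First, we arrange two copies of an optimal solution in a sequence, along which the terminals appear one after another. Every cut is repaired by links that follow its last terminal. A conflict can delay the repair, but only past two further terminals, since a separator has two nodes. Second, we show that terminals which share links in this way have nested cuts. This lets a dynamic program find a solution that costs no more than the sequence.

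Section 2 collects the properties of cuts that we need. Section 3 constructs the sequence, Section 4 gives the algorithm, and Section 5 proves Theorem 2.

### 1.2 Some previous and related work

For general $k$, ratio $O(k\log k)$ is given in [13], and hardness polynomial in $k$ for rooted connectivity is shown in [11]. Belgi and Nutov [2] obtain constant ratios for augmenting the connectivity of all node pairs. Long, Mahabadi and Tarnawski [12] obtain ratio $O(k+\log n)$ for prescribed pairs in a $k$-connected graph.

The closest technique to ours is that of Hathcock and Zlatin [10], for Steiner *edge*-connectivity augmentation. They double an optimal solution and merge the resulting directed cycles into a directed solution on the terminals, which they then use to get a ratio below 2. We take from them the idea of growing a tour by splicing in doubled links. With node cuts, a path that arrives at a terminal may have only arrived at the separator. So the tour needs a different invariant, and it cannot be cut into independent paths between terminals.

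Ordering the terminals and connecting each to others in the order is used for rooted connectivity in [3]. Our dynamic program combines the splitting of terminal sets, as in [5], with a bounded number of moving tokens, as in [6]. Lemmas 1 and 2 are standard properties of 2-separations (cf. [15] and [14, Lemma 11]), which we prove in the form needed here.

## 2 Preliminaries on tight bisets

Assume that the instance is feasible and $T\ne\emptyset$. Let $U$ be the set of nodes lying on a cycle of $G$ through $s$, so $T\cup\{s\}\subseteq U$. Call all other nodes **loose**. We make two changes, which give an equivalent instance:

1. Every edge of $G$ with a loose end becomes a link of cost 0.
2. Every remaining edge of $G$ is subdivided, and the new node is added to $U$.

From now on $G$ is a graph on $U$. Every node of $U\setminus\{s\}$ has two internally disjoint paths to $s$ in $G$, and *no two ends of links are adjacent in $G$*.

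**Definition 1** A **biset** is a pair $\mathbb A=(A,A^+)$ with $A\subseteq A^+\subseteq U$. Its **boundary** is $\partial\mathbb A=A^+\setminus A$, and $A^*=U\setminus A^+$. We say that $\mathbb A$ **contains a node** if the node is in $A$. Containment of bisets, $\cap$ and $\cup$ are taken coordinatewise, and $\mathbb A\setminus\mathbb B=(A\setminus B^+,A^+\setminus B)$.

Call $\mathbb A$ a **cut** if $s\in A^*$ and no edge of $G$ joins $A$ to $A^*$. Intersections, unions and differences of cuts are cuts. The two disjoint paths to $s$ give

$$|\partial\mathbb A|\ge2\quad\text{for every cut with }A\ne\emptyset. \tag{1}$$

A cut with $A\neq\emptyset$ and $|\partial\mathbb A|=2$ is **tight**. A link set $J$ **covers** a tight biset $\mathbb A$ if $J$ has a path from $A$ to $A^*$ whose internal nodes are all loose. By Menger's Theorem, $J$ is feasible if and only if it covers every tight biset that contains a terminal.

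The **components** of a tight biset $\mathbb A$ are the components of $G[A]$, each regarded as a biset with boundary $\partial\mathbb A$. If there is only one, $\mathbb A$ is **connected**.

**Lemma 1** *Let $\mathbb A$ be tight.*

(i) *Every component of $\mathbb A$ is adjacent to both nodes of $\partial\mathbb A$. Hence $G[A^+]$ is connected, and remains so when one boundary node is deleted.*

(ii) *A tight biset $\mathbb B\subseteq\mathbb A$ is contained in one component of $\mathbb A$, or is a union of components of $\mathbb A$.*

*Proof* For (i), apply (1) to a component and its neighborhood. For (ii), if $B$ meets a component $\mathbb D$ of $\mathbb A$, then $\partial\mathbb B\subseteq D^+$ by (i). So if $B$ meets only $\mathbb D$, then $\mathbb B\subseteq\mathbb D$. If it meets two components, then $\partial\mathbb B=\partial\mathbb A$. □

Tight bisets $\mathbb A,\mathbb B$ are **nested** if one contains the other, and **parallel** if $\partial\mathbb A=\partial\mathbb B$. They **mesh** if each of $\partial\mathbb A\cap B$, $\partial\mathbb A\cap B^*$, $\partial\mathbb B\cap A$, $\partial\mathbb B\cap A^*$ is a single node.

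**Lemma 2** *Let $\mathbb A,\mathbb B$ be tight with $A\cap B^+\ne\emptyset$.*

(i) *$\mathbb A\cup\mathbb B$ is tight, and so is $\mathbb A\cap\mathbb B$ if $A\cap B\ne\emptyset$.*

(ii) *$\mathbb A,\mathbb B$ are nested, are parallel, or mesh.*

(iii) *If they mesh, then both are connected and $|\partial(\mathbb A\setminus\mathbb B)|=2$. Moreover, deleting the node of $\partial\mathbb B\cap A$ from $G[A^+]$ leaves exactly two components, namely $A^+\cap B$ and $A^+\cap B^*$.*

*Proof* Let
$$\alpha=|\partial\mathbb B\cap A|,\quad \beta=|\partial\mathbb B\cap A^*|,\quad \alpha'=|\partial\mathbb A\cap B|,\quad \beta'=|\partial\mathbb A\cap B^*|,\quad \gamma=|\partial\mathbb A\cap\partial\mathbb B|.$$
Then $\alpha+\beta+\gamma=\alpha'+\beta'+\gamma=2$. The boundaries of $\mathbb A\cap\mathbb B$, $\mathbb A\cup\mathbb B$, $\mathbb A\setminus\mathbb B$, $\mathbb B\setminus\mathbb A$ have respective sizes
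$$\alpha+\alpha'+\gamma,\qquad \beta+\beta'+\gamma,\qquad \alpha+\beta'+\gamma,\qquad \alpha'+\beta+\gamma .$$

The second size is at least 2 by (1), and so is the first if $A\cap B\neq\emptyset$. Suppose $A\cap B=\emptyset$, so $\alpha\ge1$. If $\alpha'+\gamma=0$, then $\mathbb B\setminus\mathbb A$ has inner part $B$ and boundary size $\beta\le1$, contradicting (1). Thus the first two sizes are both at least 2. They sum to 4, which proves (i), and also gives $\alpha'=\beta$ and $\beta'=\alpha$.

If $\alpha=\beta$, the bisets are parallel or mesh. If $\beta<\alpha$, then $\beta=\alpha'=0$ and $|\partial(\mathbb B\setminus\mathbb A)|=\gamma\le1$. So $B\subseteq A^+$ by (1), and hence $\mathbb B\subseteq\mathbb A$. The case $\alpha<\beta$ is symmetric. This proves (ii).

For (iii), let $\partial\mathbb B\cap A=\{z\}$. Each component of $\mathbb A$ connects a node of $B$ to a node of $B^*$, so it contains $z$. Thus $\mathbb A$ is connected, and similarly so is $\mathbb B$. By (1), every component of $G[A^+]-z$ contains a node of $\partial\mathbb A$. Since $z$ is the only node of $\partial\mathbb B$ in $A^+$, the statement follows. □

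Add to the tight bisets a formal largest element $\top=(U,U)$. By Lemma 2(i), the members of this enlarged family that contain a given node $z$ are closed under $\cap$ and $\cup$. Let $\mathbb M_z$ be the least of them. For $h\in U$, let $\mathbb K_z(h)$ be the least of them that has $h$ in its outer part. If $\mathbb M_z\ne\top$, then $\mathbb M_z$ is connected, by minimality.

A terminal $t$ can be removed from $T$ if $\mathbb M_t=\top$, or if $\mathbb M_t$ contains another terminal. Removing such terminals one at a time, we may assume that

$$\mathbb M_t\text{ is tight and }M_t\cap T=\{t\}\qquad\text{for all }t\in T. \tag{2}$$

**Lemma 3** *Let $\mathbb X$ be a tight biset containing a terminal, and let $t\in T\setminus X$. If $M_t\cap X^+\ne\emptyset$, then $t\in\partial\mathbb X$ and $\mathbb X$ is connected.*

*Proof* By (2), $\mathbb M_t$ and $\mathbb X$ are not nested. If they were parallel, the connected set $M_t$ would meet $X$ and hence lie in $X$. So they mesh, and $\mathbb X$ is connected. If $t\in X^*$, then $\mathbb M_t\setminus\mathbb X$ is tight, contains $t$, and is smaller than $\mathbb M_t$, a contradiction. □

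## 3 Arranging a solution in a tour (Theorem 3)

An **arc** is a link with a direction. To **scan** a sequence of arcs from a node $z\in U$, we maintain a biset $\mathbb R$ and a set $W$ of loose nodes. Initially $\mathbb R=\mathbb M_z$ and $W=\emptyset$. The arcs are read in order, and an arc $uv$ **fires** if $u\in R\cup W$. When it fires:

- if $v$ is loose, it is added to $W$;
- if $v\in U$, then $\mathbb R$ is replaced by $\mathbb R\cup\mathbb K_z(v)$.

In the second case the new biset is the least one, tight or $\top$, that contains $\mathbb R$ and has $v$ in its outer part. Scanning is therefore *monotone*: starting from a larger pair $(\mathbb R,W)$, or inserting more arcs, can only enlarge the later pairs.

**Definition 2** A **tour** is a sequence of arcs and of nodes of $U$, the latter called **marks**, with two properties:

- It ends with the mark $s$.
- For each mark $w$, the scan from $w$ of the arcs that follow it satisfies $w'\in R^+$ at the moment it passes any later mark $w'$.

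A node may occur as a mark several times.

**Theorem 3** *For every feasible link set $I$ there is a tour that uses only links of $I$, each at most twice, such that $M_t$ contains a mark for every $t\in T$.*

Partition $I$ into groups, putting links that share a loose node in the same group. In each group, keep a spanning tree of its loose nodes and one link at each of its nodes in $U$. A link with both ends in $U$ is a group by itself. This preserves feasibility, and each group becomes a tree in which all nodes of $U$ are leaves.

Consider a group whose set $\Lambda$ of nodes in $U$ has size $q\ge2$. An Euler tour of the doubled tree orders $\Lambda$ cyclically. Given a starting node, write this order as $l_0,l_1,\dots,l_q=l_0$. The **sweep** from $l_0$ is the sequence of arcs of the Euler tour, with the mark $l_i$ placed just before the arc leaving $l_i$, for $0\le i<q$.

**Lemma 4** *Suppose a scan has $l_i\in R$ at the mark $l_i$ of a sweep. Then it has $l_j\in R^+$ at the mark $l_j$ for all $i<j<q$, and $l_q\in R^+$ at the end of the sweep.*

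*Proof* This is clear for a single link. Otherwise, the arc leaving $l_i$ fires, and by induction so does every later arc of the sweep with a loose tail. Indeed, an arc leaving a later leaf $l_j$ may fail to fire, but its head is the tail of the preceding arc, and so is already in $W$. □

We will insert one sweep at a time, just before some mark $b$. The next lemma chooses where the sweep starts. Part (i) lets earlier scans enter the sweep. Part (ii) lets scans that begin in the sweep continue from $b$.

**Lemma 5** *Let $\mathbb L$ be tight or $\top$, with $\Lambda\subseteq L^+$. Let $b\in L$ be such that*

$$\text{every tight }\mathbb B\text{ with }\Lambda\subseteq B^+\text{ contains }b. \tag{3}$$

*Let $\mathcal A$ be a family of tight bisets. If $\mathcal A\neq\emptyset$, assume there is $a\in U\setminus L$ such that every $\mathbb A\in\mathcal A$ satisfies*
$$a,b\in A^+,\qquad A\not\subseteq L,\qquad \Lambda\not\subseteq A^+ .$$
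*Then $l_0$ can be chosen so that:*

(i) *$l_0\in A$ for all $\mathbb A\in\mathcal A$.*

(ii) *If $\mathbb B$ is tight, $0\le i<q$, $l_i\in B$ and $l_{i+1},\dots,l_q\in B^+$, then $b\in B$.*

*Proof* Let $S,S'$ be disjoint sets that both meet $\Lambda$. We can choose $l_0\in S$ so that for some $0<p<q$ we have $l_p\in S'$ and $l_{p+1},\dots,l_{q-1}\notin S\cup S'$. Call this *starting at an entry from $S'$ to $S$*. Note the following.

(∗) If we start at an entry from $D^*$ to $D$ for a biset $\mathbb D$, then no $\mathbb B$ as in (ii) is contained in $\mathbb D$.

Indeed, $l_i\in D$ forces $i<p$, and then $l_p\in B^+\cap D^*$.

If $\mathcal A\ne\emptyset$, then $\mathbb L\ne\top$. Also, each $\mathbb A\in\mathcal A$ has $b\in L\cap A^+$ and is not nested with $\mathbb L$. So by Lemma 2(ii) there are three cases.

**Case 1: $\mathcal A=\emptyset$.** If every tight biset containing a node of $\Lambda$ contains $b$, any $l_0$ will do. Otherwise let $\mathbb D$ be a maximal tight biset that contains a node of $\Lambda$ but not $b$. By (3), $\Lambda$ meets $D^*$. Start at an entry from $D^*$ to $D$.

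Let $\mathbb B$ be as in (ii). Since $l_q\in D\cap B^+$, the biset $\mathbb B\cup\mathbb D$ is tight. If $b\notin B$, maximality gives $\mathbb B\subseteq\mathbb D$, contradicting (∗).

**Case 2: some member of $\mathcal A$ is parallel to $\mathbb L$.** This member contains the component $\mathbb D$ of $\mathbb L$ in which $b$ lies, but does not contain $\mathbb L$. So $\mathbb L$ is not connected, and nothing meshes with it. Consequently all members of $\mathcal A$ are parallel to $\mathbb L$ and contain $\mathbb D$.

The set $\Lambda$ meets $D^*$, since $\Lambda\not\subseteq A^+$ for $\mathbb A\in\mathcal A$. It meets $D$, since otherwise the union of the other components of $\mathbb L$ violates (3). Start at an entry from $D^*$ to $D$. Then (i) holds.

Let $\mathbb B$ be as in (ii), so $l_q\in D\cap B^+$. Suppose $\mathbb B$ meshes with $\mathbb D$. Then one node of $\partial\mathbb D=\partial\mathbb L$ is in $B$ and the other is in $B^*$. By Lemma 2(ii), $\mathbb B$ then meshes with $\mathbb L$, which is impossible. By (∗), either $\mathbb D\subseteq\mathbb B$, or the two are parallel and $l_q\in B\cap D$. In both cases $b\in D\subseteq B$.

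**Case 3: $\mathcal A\ne\emptyset$ and all its members mesh with $\mathbb L$.** Let $\partial\mathbb L=\{x,y\}$. Here $\mathbb L$ is connected.

*All members of $\mathcal A$ contain the same node of $\partial\mathbb L$.* Suppose instead that $x\in A$ and $y\in A'$ for some $\mathbb A,\mathbb A'\in\mathcal A$. The biset $\mathbb Y=(\mathbb A\cup\mathbb L)\cap(\mathbb A'\cup\mathbb L)$ is tight, and $\partial\mathbb Y=\{x,y\}$. Since $y\in A^*$ and $x\in A'^*$, we have $a\notin\{x,y\}$, and thus $a\in Y\setminus L$. The component of $\mathbb Y$ containing $a$ is disjoint from $L$, so it lies in $A$. By Lemma 1(i) it is adjacent to $y\in A^*$, a contradiction.

So let $x\in A$ for all $\mathbb A\in\mathcal A$. The nodes of $L$ that separate $x$ from $y$ in $G[L^+]$ are linearly ordered from $x$ to $y$. By (1), deleting one of them leaves exactly two components, its *$x$-side* and its *$y$-side*. By Lemma 2(iii), for each $\mathbb A\in\mathcal A$ the sets $A\cap L^+$ and $A^*\cap L^+$ are the two sides of such a node.

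Let $z$ be the first separating node whose $y$-side does not contain $b$. It exists because $b\in A^+$. Let $S$ and $S'$ be the $x$-side and the $y$-side of $z$. Then $S\subseteq A$ and $A^*\cap L^+\subseteq S'$ for all $\mathbb A\in\mathcal A$. In particular, $\Lambda$ meets $S'$.

*$\Lambda$ meets $S$.* Otherwise $\Lambda\subseteq S'\cup\{z\}$. If $S'\ne\{y\}$, the tight biset $(S'\setminus\{y\},S'\cup\{z\})$ violates (3). If $S'=\{y\}$, then $\Lambda=\{z,y\}$ and $zy$ is an edge of $G$. This is impossible, since ends of links are not adjacent.

Start at an entry from $S'$ to $S$. Then (i) holds. Let $\mathbb B$ be as in (ii). We show that $z\in B$ and that $b\in M_z$, which together give $b\in B$.

*$z\in B$.* Suppose not. Then $i\le p$, since only $z$ can occur between $l_p$ and $l_q$. So $B^+$ meets both $S$ and $S'$. By Lemma 1(i), $G[B^+]$ has a path from $S$ to $S'$ that avoids $z$. This path leaves $L^+$, and hence passes through both $x$ and $y$. Thus $\mathbb B\not\subseteq\mathbb L$, and $\mathbb B$ does not mesh with $\mathbb L$. Since $l_i\in B\cap L^+$, either $\mathbb L\subseteq\mathbb B$, or the two are parallel and $l_i\in B\cap L$. As $\mathbb L$ is connected, both give $z\in L\subseteq B$, a contradiction.

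*$b\in M_z$.* We may assume $b\ne z$, so $b\in S$. We have $\mathbb M_z\subseteq\mathbb L$. An $xy$-path in $G[L^+]$ passes through $z$, so $\partial\mathbb M_z$ has one node $z'$ in $S$ and one in $S'$. Every path from $x$ to $z$ in $G[S\cup\{z\}]$ contains $z'$. Hence either $z'=x$, or $z'$ is a separating node before $z$ and so has $b$ on its $y$-side. In either case, the component of $G[L^+]-\{z',z\}$ containing $b$ lies in $S\setminus\{x\}$. It has no node of $\partial\mathbb M_z$, and by (1) it is adjacent to $z$. Therefore it lies in $M_z$. □

*Proof of Theorem 3* Begin with the tour consisting of the mark $s$. Suppose the current tour has no mark in $M_t$ for some $t\in T$. We insert the sweep of a group that has not been used yet. Repeating this step proves the theorem.

Let $\mathbb Z$ be a maximal tight biset that contains $t$ and no mark. Since $I$ covers $\mathbb Z$, some group has a node $v\in Z$ and a node in $Z^*$. This group is unused, because $v$ is not a mark. Let $\Lambda$ be its set of nodes in $U$.

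Let $\mathbb L$ be the least biset, tight or $\top$, with $v\in L$ and $\Lambda\subseteq L^+$. Then $L$ contains a mark. This is clear for $\mathbb L=\top$, and otherwise it holds because $\mathbb Z\cup\mathbb L$ is tight and larger than $\mathbb Z$. Let $b$ be the first mark of the tour that lies in $L$.

To verify (3), let $\mathbb B$ be tight with $\Lambda\subseteq B^+$. The biset $\mathbb M_v\subseteq\mathbb Z$ is tight, so $\mathbb B\cup\mathbb M_v$ is tight by Lemma 2(i). It therefore contains $\mathbb L$. Since $M_v$ has no mark, $b\in B$.

If no mark precedes $b$, let $\mathcal A=\emptyset$. Otherwise let $a$ be the last mark before $b$. Consider the bisets $\mathbb R$ that the scans from earlier marks have on reaching $b$. Each contains an earlier mark, which is not in $L$, and each has $a,b\in R^+$. Let $\mathcal A$ consist of those with $\Lambda\not\subseteq R^+$.

Choose $l_0$ by Lemma 5, and insert the sweep from $l_0$ immediately before the mark $b$. We check Definition 2.

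- For two old marks, the condition is preserved by monotonicity.
- A scan from an earlier old mark enters the sweep with $\Lambda\subseteq R^+$ or with $l_0\in R$. By Lemma 4, the condition holds at the new marks.
- A scan from a new mark satisfies the condition at later new marks, by Lemma 4. By Lemmas 4 and 5(ii), it leaves the sweep with $b\in R$, so $\mathbb M_b\subseteq\mathbb R$. By monotonicity, it satisfies the condition at all remaining marks. □

## 4 Algorithm for 2-(T,s)-Connectivity Augmentation (Theorem 1)

### 4.1 The dynamic program

**Definition 3** A **top region** is a maximal tight biset containing a terminal. Let $\mathbb C$ be a connected tight biset and $t\in C\cap T$. A **region of** $(\mathbb C,t)$ is a maximal biset among the tight bisets $\mathbb B\subseteq\mathbb C$ that contain a terminal but not $t$.

By Lemma 2(i) and (2), the top regions partition $T$, and the regions of $(\mathbb C,t)$ partition $(C\cap T)\setminus\{t\}$. All connected tight bisets, all regions, and all bisets $\mathbb K_t(h)$ can be found in polynomial time, by computing the components of $G-\{x,y\}$ for every pair $x,y$.

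For a component $\mathbb D$ of $\mathbb B$, let $\mathbb B-\mathbb D$ be the union of the other components. Let $\mathcal X$ consist of all regions of both kinds, and all bisets $\mathbb B-\mathbb D$ where $\mathbb B$ is a region that is not connected. This family has polynomial size.

A **token** is a triple $(t,\mathbb X,h)$ with $\mathbb X\in\mathcal X$, $t\in X\cap T$, and $h$ either loose or in $X^+$. It represents a path that starts at $t$, has advanced to $h$, and has to reach $X^*$. Define
$$N_t(h)=\begin{cases}K_t(h)& \text{if }h\in U,\\ \{h\}&\text{if }h\text{ is loose.}\end{cases}$$

A **state** is a set of at most three tokens. A **move** chooses an arc $uv$, and any subset of the tokens $(t,\mathbb X,h)$ that have $u\in N_t(h)$. Each chosen token is deleted if $v\in X^*$, and becomes $(t,\mathbb X,v)$ otherwise. The move costs $c(uv)$, however many tokens it advances.

Let $d(\Theta,\Theta')$ be the least cost of a sequence of moves from $\Theta$ to $\Theta'$, or $\infty$ if there is none. This is a distance in a digraph of polynomial size.

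We compute two tables. The entry $\psi(\mathbb B,\Theta)$ is indexed by a region and a state. The entry $\varphi(\mathbb C,\mathbb X,\Theta)$ is indexed by $\mathbb X\in\mathcal X$, a component $\mathbb C$ of $\mathbb X$ containing a terminal, and a state. The first recurrence is

$$\varphi(\mathbb C,\mathbb X,\Theta)=\min\Big\{\sum_{i=1}^r\psi(\mathbb B_i,\Theta_i)+d\Big(\{(t,\mathbb X,t)\}\cup\bigcup_{i=1}^r\Theta_i,\ \Theta\Big)\Big\}. \tag{4}$$

Here $t$ ranges over $C\cap T$, the bisets $\mathbb B_1,\dots,\mathbb B_r$ are the regions of $(\mathbb C,t)$, possibly none, and the states $\Theta_i$ have at most two tokens in total. The second recurrence is

$$\psi(\mathbb B,\Theta)=\min\Big\{\varphi(\mathbb C,\mathbb B,\Theta)+\sum_{(\mathbb D,\mathbb D')\in F}\varphi(\mathbb D,\mathbb B-\mathbb D',\emptyset)\Big\}. \tag{5}$$

Here $\mathbb C$ ranges over the components of $\mathbb B$ that contain a terminal, and $F$ ranges over the spanning arborescences on these components that are directed towards $\mathbb C$.

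> **Algorithm 1:** ROOTED-AUGMENT$(G,\hat E,c,T,s)$
> 1. Modify the instance as in Section 2.
> 2. Compute (4) and (5) in order of increasing size of the first argument, with $\varphi$ before $\psi$ in case of ties.
> 3. **Return** the set $J$ of all links used by the moves that realize $\psi(\mathbb B,\emptyset)$, over all top regions $\mathbb B$.

There are polynomially many choices in (4), and for each $\mathbb C$, (5) is a minimum cost arborescence problem [4]. So the algorithm runs in polynomial time. Let $\Psi$ be the sum of $\psi(\mathbb B,\emptyset)$ over the top regions. Clearly $c(J)\le\Psi$.

### 4.2 Feasibility

**Lemma 6** *If $\Psi<\infty$, then $J$ is feasible.*

*Proof* Suppose that $\mathbb A$ is tight, contains a terminal, and is not covered by $J$. Say that a token $(t,\mathbb X,h)$ is *trapped* if $t\in A$, $\mathbb A\subseteq\mathbb X$, and one of the following holds:

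- $h\in A^+$;
- $h$ is loose, and $J$ has a path from $A$ to $h$ whose internal nodes are loose.

Suppose a link $uv\in J$ advances a trapped token. If $h\in U$, then $u\in K_t(h)\subseteq A$, and otherwise $u=h$. Since $J$ does not cover $\mathbb A$, the node $v$ is loose or lies in $A^+\subseteq X^+$. So the token is not deleted, and it remains trapped.

We prove the following by induction, for the entries used in constructing $J$.

(a) For $\varphi(\mathbb C,\mathbb X,\Theta)$: if $\mathbb A\subseteq\mathbb C$ or $\mathbb C\subseteq\mathbb A\subseteq\mathbb X$, then $\Theta$ has a trapped token.

(b) For $\psi(\mathbb B,\Theta)$: if $\mathbb A\subseteq\mathbb B$, then $\Theta$ has a trapped token.

For (a), let $t$ be the terminal chosen in (4). If $t\in A$, then $(t,\mathbb X,t)$ is trapped. Otherwise $\mathbb A$ is contained in some $\mathbb B_i$, and $\Theta_i$ has a trapped token by (b). In either case that token survives the moves.

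For (b), let $\mathbb C,F$ be chosen in (5). If $\mathbb A$ and $\mathbb C$ are nested, apply (a). Otherwise, by Lemma 1(ii), either $\mathbb A$ lies in another component $\mathbb D$, or it is a union of components other than $\mathbb C$. In the latter case some arc $(\mathbb D,\mathbb D')\in F$ leaves this union, so $\mathbb D\subseteq\mathbb A\subseteq\mathbb B-\mathbb D'$. Either way, (a) applied to the entry of $\mathbb D$ gives a token in the empty state, which is impossible.

Finally, (b) applied to the top region containing $\mathbb A$ gives a contradiction. □

### 4.3 The cost

**Lemma 7** *$\Psi\le2c(I)$ for every feasible link set $I$.*

*Proof* Take a tour as in Theorem 3, and choose a mark in each $M_t$. Number the terminals $t_1,\dots,t_m$ in the order of their marks $w_1,\dots,w_m$, breaking ties arbitrarily. Let $\sigma_j$ be the sequence of arcs between $w_j$ and $w_{j+1}$, where $\sigma_m$ extends to the end of the tour. For a biset $\mathbb A$, put
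$$\omega(\mathbb A)=\sum_{t_j\in A}c(\sigma_j).$$
Note that $\sum_j c(\sigma_j)\le2c(I)$.

**The bisets.** Let $\mathbb X_j$ be the largest tight biset that contains $t_j$ and no later terminal. It exists by (2) and Lemma 2(i). Let $\mathbb C_j$ be its component containing $t_j$. By Lemma 2(i) and maximality,

$$i<j\ \text{ and }\ X_j\cap X_i^+\ne\emptyset\quad\Longrightarrow\quad\mathbb X_i\subseteq\mathbb X_j. \tag{6}$$

Since $t_j\notin X_i$, combining this with Lemma 1(ii) gives

$$i<j\ \text{ and }\ X_i\cap C_j\ne\emptyset\quad\Longrightarrow\quad\mathbb X_i\subseteq\mathbb C_j. \tag{7}$$

Follow the recurrences down from the top regions. In (5) choose the component containing the last terminal, and in (4) choose the last terminal. Inductively, the following hold.

- *A region $\mathbb B$ that we meet, with last terminal $t_j$, equals $\mathbb X_j$.* Clearly $\mathbb B\subseteq\mathbb X_j$. Equality follows from the maximality of $\mathbb B$, using (7) if $\mathbb B$ is not a top region.
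- *A component of this region, with last terminal $t_i$, equals $\mathbb C_i$.* This is clear for $i=j$. For $i<j$, (6) and Lemma 1(ii) show that $\mathbb X_i$ is the union of the components of $\mathbb B$ that have no terminal later than $t_i$.

Each terminal is chosen in (4) exactly once.

**The tokens.** Scan from $t_j$ the arcs that follow $w_j$. Since $\mathbb M_{w_j}\subseteq\mathbb M_{t_j}$, this scan has every later mark in $R^+$ when it passes that mark. In particular, it ends with $\mathbb R=\top$. The first arc after which $\mathbb R\not\subseteq\mathbb X_j$ has its head in $X_j^*$.

At all times, $R\cup W$ is the union of $N_{t_j}(t_j)$ and the sets $N_{t_j}(v)$ over the heads $v$ of the arcs that have fired. Tracing back from that first arc, we get a subsequence $u_1v_1,\dots,u_rv_r$ of the tour such that
$$u_1\in N_{t_j}(t_j),\qquad u_{p+1}\in N_{t_j}(v_p)\ \text{ for }1\le p<r,$$
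and $v_r$ is the only head in $X_j^*$. Call this subsequence the *route* of $t_j$.

Let $\mathbb B$ be the region in which we met $\mathbb C_j$ as a component. We define $\mathbb Y_j\in\mathcal X$ as follows.

- If $t_j$ is the last terminal of $\mathbb B$, let $\mathbb Y_j=\mathbb B$.
- Otherwise let $\mathbb Y_j=\mathbb B-\mathbb D'$. Here $\mathbb D'$ is the component containing $v_r$ if $v_r\in B$, and the component containing the last terminal of $\mathbb B$ if $v_r\notin B$.

In the second case $\mathbb D'$ has a terminal later than $t_j$. So the arcs $(\mathbb C_j,\mathbb D')$ form an arborescence as required in (5). In both cases $\mathbb X_j\subseteq\mathbb Y_j$ and $v_r\in Y_j^*$. Hence the token $(t_j,\mathbb Y_j,t_j)$ can follow the route of $t_j$, and is deleted exactly at its last arc.

Now read the tour from left to right. Create the token of $t_j$ at $w_j$, and advance it along its route. Let $\Gamma_j$ be the set of tokens of $t_1,\dots,t_j$ that remain at the end of $\sigma_j$. Thus $\Gamma_0=\Gamma_m=\emptyset$.

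Suppose that the token of $t_i$ is in $\Gamma_j$. Then $w_{i+1},\dots,w_{j+1}\in X_i^+$, and Lemma 3 gives
$$t_{i+1},\dots,t_{j+1}\in\partial\mathbb X_i .$$
As $|\partial\mathbb X_i|=2$, we get $i\ge j-1$. Therefore $|\Gamma_j|\le2$, and

$$d\big(\Gamma_{j-1}\cup\{(t_j,\mathbb Y_j,t_j)\},\ \Gamma_j\big)\le c(\sigma_j). \tag{8}$$

**Passing tokens between entries.** We claim that

$$\Gamma_j\ne\emptyset\quad\Longrightarrow\quad t_{j+1}\in\partial\mathbb X_j. \tag{9}$$

We have just shown this when the token of $t_j$ is in $\Gamma_j$. If the token of $t_{j-1}$ is in $\Gamma_j$, then $t_j,t_{j+1}\in\partial\mathbb X_{j-1}$. So $\mathbb X_{j-1}\subseteq\mathbb X_j$ by (6), and $t_{j+1}\in X_j^+\setminus X_j$.

Assume $\Gamma_j\ne\emptyset$. By (6) and (9), $\mathbb X_j\subsetneq\mathbb X_{j+1}$. We draw three conclusions.

1. *$\mathbb X_j$ is a region of $(\mathbb C_{j+1},t_{j+1})$.* The node $t_{j+1}$ has a neighbor in $X_j$, so $X_j$ meets $C_{j+1}$. By (7), $\mathbb X_j$ lies in a region of $(\mathbb C_{j+1},t_{j+1})$. The last terminal of that region is $t_j$, so the region equals $\mathbb X_j$.
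2. *$\mathbb X_j$ is neither a top region nor a region of $(\mathbb C_l,t_l)$ with $l>j+1$.* Otherwise $\mathbb X_{j+1}$ contradicts its maximality, using (7) in the second case.
3. *The region $\mathbb B$ in which we met $\mathbb C_j$ as a component is connected.* Indeed, $t_{j+1}\in\partial\mathbb X_j=\partial\mathbb B$, and Lemma 3 applies.

We can now prove, by induction on $j$, that
$$\varphi(\mathbb C_j,\mathbb Y_j,\Gamma_j)\le\omega(\mathbb C_j),$$
and that $\psi(\mathbb X_j,\Gamma_j)\le\omega(\mathbb X_j)$ whenever $\mathbb X_j$ is a region that we met.

In (4), choose $t=t_j$, and give each region $\mathbb X_i$ of $(\mathbb C_j,t_j)$ the state $\Gamma_i$. By conclusions 1 and 2, the union of these states is exactly $\Gamma_{j-1}$. The bound on $\varphi$ follows from (8) and the induction hypothesis.

In (5), choose $\mathbb C_j$ and the arborescence constructed above. By conclusion 3, every other component $\mathbb C_i$ has $\Gamma_i=\emptyset$. The bound on $\psi$ follows by adding the bounds on $\varphi$.

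By conclusion 2, every top region $\mathbb X_j$ has $\Gamma_j=\emptyset$. Summing over the top regions gives $\Psi\le\sum_jc(\sigma_j)\le2c(I)$. □

Lemmas 6 and 7 complete the proof of Theorem 1.

The analysis is tight. Let $|T|\ge2$, and let $G$ join each terminal to $s$ by two parallel edges. Give each terminal a link of cost $2-\varepsilon$ to $s$, and a link of cost 1 to a common loose node. The algorithm pays $(2-\varepsilon)|T|$, while the unit cost links form a solution of cost $|T|$.

*Proof of Corollary 1* For requirements at most 2, the algorithm of [7] returns a solution of cost at most twice the value of the standard LP. This LP has variables $0\le x_e\le1$. For each biset with $t\in A$ and $s\in A^*$, the edges between $A$ and $A^*$ must have total value at least the requirement of $t$ minus $|\partial\mathbb A|$.

Apply this algorithm to the requirements $\min\{r_t,2\}$, and then apply Theorem 1 with $T=\{t:r_t=3\}$. Each stage costs at most twice the optimum, which gives ratio 4. If all $r_t\in\{0,3\}$, then an optimal solution scaled by $2/3$ is feasible for the LP of the first stage. The ratio is then $\frac43+2=3\frac13$. □

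## 5 Hardness for k = 3 (Theorem 2)

We reduce from Vertex Cover in simple cubic graphs, which is APX-hard [1]. Let $Q$ be such a graph, with vertex cover number $\tau$. Obtain $Q'$ by replacing every edge by a path of three edges, one *middle* and two *outer*.

A vertex cover of $Q$ of size $p$ gives one of $Q'$ of size $p+|E(Q)|$. Conversely, a vertex cover of $Q'$ of size $p+|E(Q)|$ gives one of $Q$ of size at most $p$. Since $|E(Q)|\le3\tau$, Vertex Cover is APX-hard on the graphs $Q'$ as well.

The nodes of $G$ are the root $s$, the nodes of $Q'$, and a terminal $t_e$ for each edge $e$ of $Q'$. Join $t_e$ to both ends of $e$, and to $t_f$ for every edge $f$ adjacent to $e$. If $e$ is a middle edge, also join $t_e$ to $s$. The links are $sv$ for $v\in V(Q')$, each of cost 1.

Every terminal has three internally disjoint paths to $s$ whose internal nodes are all terminals:

- If $e$ is an outer edge at $v\in V(Q)$, take one path through the middle terminal of each of the three edges of $Q$ at $v$.
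- If $e$ is the middle edge of $vw\in E(Q)$, take the edge $t_es$, a path through the middle terminal of another edge of $Q$ at $v$, and a path through that of another edge at $w$.

So $G$ is 3-$(T,s)$-connected. A link $sv$ with $v$ an end of $e$ gives $t_e$ the fourth path $t_e,v,s$. Suppose that no such link is chosen. Then $t_e$ and the two ends of $e$ are separated from $s$ by three terminals if $e$ is outer, and by two terminals and the edge $t_es$ if $e$ is middle.

Hence $J$ is feasible if and only if $\{v:sv\in J\}$ is a vertex cover of $Q'$. This proves Theorem 2. □
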